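# Optimal Asymmetric Hash Codes for Maximum Inner Product Search (MIPS) and Grothendieck's Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric hashing for Maximum Inner Product Search (MIPS) encodes queries and items differently and ranks the items by the number of matching hash values. Shrivastava and Li showed that the choice of scheme strongly affects this ranking. We determine how well the best scheme can do in high dimension. Consider binary codes that correctly order every two items in the unit ball of $\mathbb R^D$ whose inner products with a unit query differ by more than $\varepsilon$. The shortest such code has length $(4K_G+o(1))D/\varepsilon$ as $\varepsilon\to0$ with $D\ge1/\varepsilon$, where $K_G\approx1.78$ is Grothendieck's constant. The lower bound assumes nothing about the code except that it ranks correctly. We also show that larger hash alphabets save at most a constant factor, and that symmetric binary codes need $D/\varepsilon^2$ bits up to logarithmic factors, even for unit vectors.

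## 1 Introduction

In MIPS we are given a collection $\mathcal S\subset\mathbb R^D$ and a query $q$, and we seek an approximate maximizer of $q^Tx$ over $x\in\mathcal S$. After rescaling, the items lie in the unit ball $B$ and the query lies on the unit sphere $\mathbb S$.

**Ranking by matches:** Shrivastava and Li introduced asymmetric locality sensitive hashing (ALSH) for this problem [15]. They then improved their first scheme, L2-ALSH, to a one-bit scheme, Sign-ALSH [16]. To compare the two, they computed $K$ hash values $Q_k(q)$ and $P_k(x)$ and sorted the items by
$$M(q,x)=\sum_{k=1}^K\mathbf 1\big(Q_k(q)=P_k(x)\big).\tag{1}$$
We ask which scheme is best for this purpose, among all transformations and all hash functions.

**Definition** ($\varepsilon$-ranking code). A code of length $K$ is a pair of maps $Q:\mathbb S\to\Sigma^K$ and $P:B\to\Sigma^K$. It is *$\varepsilon$-ranking* if, for all $q,x,y$,
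$$q^Tx>q^Ty+\varepsilon\quad\Longrightarrow\quad M(q,x)>M(q,y).\tag{2}$$
It is *binary* if $\Sigma=\{\pm1\}$, in which case $M=(K+Q^TP)/2$. We write $K^*(D,\varepsilon)$ for the least length of a binary $\varepsilon$-ranking code.

Condition (2) holds exactly when, for every collection and every query, each item with the most matches is within $\varepsilon$ of the maximum inner product.

**Our contribution:** Our main result (Theorem 3) is
$$K^*(D,\varepsilon)=\big(4K_G+o(1)\big)\frac D\varepsilon\qquad(\varepsilon\to0,\ D\ge1/\varepsilon).$$
By the bounds on $K_G$ in [6], the constant lies between $7.09$ and $7.12$. A ranking code may relate matches to inner products through any increasing curve, and may use a different curve for each query. We prove that in a short code the odd part of this curve is nearly linear for most queries. This is how Grothendieck's constant enters the lower bound.

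The same methods settle the two design choices made in Sign-ALSH.

- *One bit per hash is enough.* Over every alphabet, $\Omega(D/\varepsilon)$ hash values are needed (Theorem 2).
- *Asymmetry is necessary.* If $Q=P$, then $D/\varepsilon^2$ bits are needed up to logarithmic factors, even when all norms are equal (Theorem 4).

## 2 Review: Binary Codes for Inner Products

### 2.1 Sign random projections and related codes

For a Gaussian vector $g$, the bits $\mathrm{sign}(g^Tq)$ and $\mathrm{sign}(g^Tx)$ of two unit vectors agree with probability $1-\frac1\pi\cos^{-1}(q^Tx)$ [4]. With $O(D/\varepsilon^2)$ such bits, the fraction of matches is within $\varepsilon$ of this value for all pairs [13]. Sign-ALSH pads the items so that their norms nearly agree, and Neyshabur and Srebro [11] pad them so that the norms agree exactly. This gives $K^*=O(D/\varepsilon^2)$.

In [11] it is also shown that asymmetry is not needed for an LSH to exist when queries are normalized. On the other hand, Neyshabur et al. [12] designed a finite point set on which asymmetric codes are exponentially shorter than symmetric ones. Neyshabur, Makarychev and Srebro [10] connected asymmetric collision probabilities with the max norm and Grothendieck's inequality.

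For $n$ points in unrestricted dimension, Yi, Caramanis and Price [17] proved that oblivious embeddings need $\Omega(\varepsilon^{-2}\log n)$ bits. They also applied Alon's rank bound to binary embeddings, as we do. Decoders other than (1) permit much shorter codes [3, 7], but their comparisons are no longer Hamming distances.

### 2.2 Tools

**Fact 1** (Grothendieck; see [14]). $K_G$ is the least constant such that
$$\sum_{i,j} c_{ij}\,q_i^Tx_j\le K_G\max_{s_i,t_j\in[-1,1]}\sum_{i,j} c_{ij}s_it_j$$
for all real matrices $(c_{ij})$ and all Euclidean vectors of norm at most 1. Dually, every such finite matrix $(q_i^Tx_j)$ is $K_G$ times a convex combination of matrices $(s_it_j)$ with $s_i,t_j\in\{\pm1\}$.

On an auxiliary space $\mathbb R^d$ we use the normalized inner product $\langle a,b\rangle=\frac1d\sum_i a_ib_i$ and its norm $\|a\|$. The ordinary Euclidean norm is $\|\cdot\|_2$.

**Fact 2** (Kashin [8], dual form). Let $E\subset\mathbb R^d$ be a random subspace of dimension at least $\theta d$. With probability at least $0.9$, every coset $z+E$ contains a vector $y$ with $\|y\|_\infty\le C(\theta)\|z\|$.

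**Fact 3** (Milman; see [9]). Let $f$ be 1-Lipschitz on the unit sphere of $\mathbb R^d$, where $d\ge C'(\xi)D$. With probability at least $0.9$, we have $f\le\mathbb Ef+\xi$ on all unit vectors of a random $D$-dimensional subspace.

**Fact 4** (Alon [2]). Suppose an $n\times n$ real matrix has unit diagonal and off-diagonal entries of absolute value at most $\tau$, where $n^{-1/2}\le\tau<1/4$. Then its rank is $\Omega\big(\log n/(\tau^2\log(1/\tau))\big)$.

### 2.3 Intuition for the optimal length

If $u(q)$ and $v(x)$ are integers, then $4uv$ can be written exactly as an inner product of sign vectors. We therefore aim for $Q^TP\approx4Nq^Tx$ at some scale $N$. By Fact 1 this costs about $4NK_G$ bits, and the only substantial error comes from rounding to integers.

We will arrange that only about $D$ numbers are rounded. The error in $Nq^Tx$ is then at most about $D/2$, so $N\approx D/\varepsilon$ suffices for ranking. For the product of two scalars, the advantage of structured bit streams over independent ones is familiar from stochastic computing [1].

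## 3 The New Proposal: Digit-ALSH

### 3.1 From sign expansions to binary codes

A *sign expansion* with $m$ terms is a sum $\Phi(q,x)=\sum_{i=1}^mu_i(q)v_i(x)$ in which, for each $i$, one of the two factors takes values in $\{\pm1\}$. The other factor may be real. Its *weight* is $\sum_i\sup|u_iv_i|$.

**Lemma 1.** *Let $\Phi$ have a sign expansion with $m$ terms and weight $W$. For every $N>0$ and integer $g\ge1$, there is a binary code of length at most $4NW+4m2^g$ such that, for all $q,x$,*
$$\Big|\tfrac14Q(q)^TP(x)-N\Phi(q,x)\Big|\le\frac m{2g}+1.$$

**Proof:** Suppose $u(q)$ and $v(x)$ are integer valued and bounded in absolute value by integers $U$ and $V$. Then $2u$ is a sum of $2U$ signs and $2v$ is a sum of $2V$ signs. So $4uv$ is realized exactly with $4UV$ bits. Sums are realized by concatenation.

Consider a term $s_i(q)w_i(x)$ with $s_i=\pm1$. Terms with the sign on the item side are treated in the same way. Write $Nw_i=z_i+\theta_i$, where $z_i$ is $Nw_i$ rounded toward zero. All the products $s_iz_i$ together cost at most $4NW$ bits.

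Split the terms into at most $m/g+2$ groups of size at most $g$, so that within a group all signs are on the same side. For a group $I$ we have
$$\mathrm{round}\Big(\sum_{i\in I}s_i(q)\theta_i(x)\Big)=\sum_{\sigma\in\{\pm1\}^I}\mathbf 1\big(s_I(q)=\sigma\big)\,\mathrm{round}\Big(\sum_{i\in I}\sigma_i\theta_i(x)\Big).$$
The right side costs at most $4|I|2^g$ bits. Each group contributes an error of at most $1/2$. $\square$

### 3.2 From inner products to sign expansions

In [16, Section 5], queries and items are padded in mutually orthogonal positions, which leaves their inner products unchanged. We use the same device to make the coordinates small. Write $\mathbb R^d=E_0\oplus E_1\oplus E_2$ orthogonally, and identify $\mathbb R^D$ isometrically with $E_0$. If $a\in q+E_1$ and $b\in x+E_2$, then $\langle a,b\rangle=q^Tx$.

Split the coordinates into blocks of size $h$. Let $\mathcal B$ be the convex set of vectors whose root mean square on every block is at most 1. Part (a) below is Krivine's way of deriving Grothendieck's inequality from Kashin's theorem (see [14]). Part (b) avoids its loss in the constant.

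**Lemma 2.** *For $0<\eta<1/4$ there are constants $h$ and $C_\eta$ such that, for every $D$, the decomposition and maps $a(q)\in q+E_1$, $b(x)\in x+E_2$ can be chosen in either of the following ways.*

*(a) $d=D+2\lceil\eta D\rceil$, with $\|a(q)\|_\infty\le C_\eta\|q\|_2$ and $\|b(x)\|_\infty\le C_\eta\|x\|_2$.*

*(b) $d\le C_\eta D$, with $a(q),b(x)\in(1+\eta)\mathcal B$ for all $q,x\in B$.*

**Proof:** For (a), take a random decomposition with $\dim E_1=\dim E_2=\lceil\eta D\rceil$ and apply Fact 2.

For (b), let $C_0=C(1/4)$ be the constant of Fact 2. For a uniformly random vector with $\|z\|=1$, the mean square $r^2$ of a block has expectation 1 and variance at most $2/h$. Since $(r-1)_+\le|r^2-1|$, we get $\mathbb E\,\mathrm{dist}(z,\mathcal B)\le\sqrt{2/h}$.

Choose $h$ so that this is at most $\eta/(2C_0)$. Then choose $d/D$ large, with $h$ dividing $d$. Take a random decomposition with $\dim E_1,\dim E_2\ge d/4$. With positive probability, Fact 2 holds for $E_1$ and $E_2$, and by Fact 3 every unit vector of $E_0$ is within $\eta/C_0$ of $\mathcal B$. By convexity the same is true of every $q\in B$.

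Let $z\in\mathcal B$ be nearest to $q$. The coset $q-z+E_1$ contains a vector $y$ with $\|y\|_\infty\le\eta$. Put $a(q)=z+y$, and define $b(x)$ in the same way using $E_2$. $\square$

Part (a) has the right dimension and part (b) has the right weight. The next lemma achieves both.

**Lemma 3.** *Let $0<\eta<1/4$, $D\ge2/\eta$ and $L\ge L_0(\eta)$. There is a sign expansion $\Phi$ with at most $(1+4\eta)DL$ terms and weight at most $K_G+O(\eta)$ such that $|\Phi(q,x)-q^Tx|\le2^{-L}$ on $B\times B$.*

**Proof:** Call $A\sum_{i\le k}s_i2^{-i}$, with $s_i=\pm1$, a *$k$-digit number of range $A$*. Suppose one of two vectors in $\mathbb R^d$ has such coordinates and the other has coordinates bounded by $w$. Then their inner product has a sign expansion with $dk$ terms and weight at most $Aw$. In this proof, $o(\cdot)$ refers to $L\to\infty$, uniformly in $D$.

Take $a=a(q)$ and $b=b(x)$ from Lemma 2(b), and let $\Pi_i$ be the projection onto $E_i$. Put
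$$A=2\sqrt h,\qquad k=\lceil\log_2L\rceil,\qquad \delta=2A2^{-k},\qquad\tau=L^{-1/4}.$$
Round each coordinate of $a$, independently and without bias, to one of the two adjacent $k$-digit numbers of range $A$. These are $\delta$ apart. Call the result $\bar a$, and set $a'=a-\bar a$.

By Hoeffding's inequality, a coordinate of $\Pi_1a'$ exceeds $t$ in absolute value with probability at most $2e^{-2t^2/\delta^2}$. Clipping the coordinates of $\Pi_1a'$ to $[-\tau,\tau]$ therefore changes it by a vector of expected squared norm at most $\delta^2e^{-2\tau^2/\delta^2}$. For each $q$, fix a rounding that meets this bound. Since $\tau^2/\delta^2\ge L^{3/2}/(4A^2)$, the change has norm $o(2^{-L})$. Define $\bar b$ and $b'$ in the same way, using $\Pi_2$.

Because $\Pi_1b=0$ and $\Pi_2a=0$, we have $\Pi_1b'=-\Pi_1\bar b$ and $\Pi_2a'=-\Pi_2\bar a$. Expanding $\langle\bar a+a',\bar b+b'\rangle$ and splitting $\langle a',b'\rangle$ over the three subspaces gives
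$$q^Tx=\langle\bar a,\bar b\rangle+\langle a'-\Pi_1a',\bar b\rangle+\langle\bar a,b'-\Pi_2b'\rangle+\langle\Pi_0a',\Pi_0b'\rangle.\tag{3}$$

*First term.* Fix $k_0$ with $A^22^{-k_0}\le\eta$, and let $\hat a,\hat b$ keep the first $k_0$ digits of $\bar a,\bar b$. Then
$$\langle\bar a,\bar b\rangle=\langle\hat a,\hat b\rangle+\langle\bar a-\hat a,\bar b\rangle+\langle\hat a,\bar b-\hat b\rangle.$$
The last two products have expansions with at most $dk$ terms and weight at most $\eta$ each. The blocks of $\hat a$ and $\hat b$ have root mean square at most $1+3\eta$, and they come from a finite set that depends only on $\eta$. Apply Fact 1 in each block and average over the blocks. This expands $\langle\hat a,\hat b\rangle$ with $O_\eta(D)$ terms and weight $K_G(1+3\eta)^2$.

*Second and third terms.* Clip $\Pi_1a'$ and $\Pi_2b'$, which causes an error of $o(2^{-L})$. Each product then has an expansion with $dk$ terms and weight at most $A(\delta+\tau)=o(1)$.

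*Fourth term.* This is an inner product of two vectors of norm at most $\delta$ in the $D$-dimensional space $E_0$. Apply Lemma 2(a) to them, and round the query side to $L$ digits of range $C_\eta\delta$. This uses at most $(1+3\eta)DL$ terms. The weight is at most $(C_\eta\delta)^2=o(1)$, and the error is $o(2^{-L})$.

The first three terms of (3) together use only $O_\eta(D\log L)=o(DL)$ terms of the expansion. $\square$

### 3.3 Parameter selection

**Theorem 1.** *For $0<\eta<1/4$, $D\ge2/\eta$ and $\varepsilon\le\varepsilon_0(\eta)$, there are a number $N>0$ and a binary code of length at most $(4K_G+O(\eta))D/\varepsilon$ such that*
$$\Big|\frac{Q(q)^TP(x)}{4N}-q^Tx\Big|\le\frac\varepsilon2\qquad\text{for all }q,x\in B.$$
*In particular, the code is $\varepsilon$-ranking.*

**Proof:** Apply Lemma 3 with $L=\lceil\log_2(2/(\eta\varepsilon))\rceil$. Then apply Lemma 1 with $g=L-2\lceil\log_2L\rceil$ and
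$$N=\frac{m/g+2}{(1-\eta)\varepsilon}\le(1+O(\eta))\frac D\varepsilon.$$
The two errors add up to at most $\varepsilon/2$. The length is at most $4N(K_G+O(\eta))+4m2^g$, and $m2^g=O(D/(\eta\varepsilon L))=o(D/\varepsilon)$. $\square$

## 4 Lower Bound for Every Alphabet

In all lower bounds we may assume that $Q$ and $P$ are constant on the Voronoi cells of finite nets. Passing to fine nets increases $\varepsilon$ by an arbitrarily small amount, makes the alphabet finite, and ensures measurability. We use the uniform probability measure on $\mathbb S$.

### 4.1 Smoothness of averaged scores

Let $(T_tf)(q)$ be the mean of $f$ over $\{x\in\mathbb S:q^Tx=t\}$. We call $q^Tx$ the *level* of $x$. By the formulas of Funk–Hecke and Laplace, $T_t$ multiplies spherical harmonics of degree $\ell$ by
$$G_\ell(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,Z\big)^\ell.$$
Here $Z$ is a coordinate of a random unit vector in $\mathbb R^{D-1}$. Its density is $c_D(1-z^2)^\nu$, with $\nu=D/2-2$ and $c_D\le\sqrt D$.

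**Lemma 4.** *There is an absolute constant $C_1\ge3$ such that $|G_\ell^{(k)}(t)|\le k!\,C_1^k$ for all $\ell$, whenever $D\ge16$, $|t|\le1/2$ and $1\le k\le D/2-3$.*

**Proof:** A change of variables gives $G_\ell(t)=c_D(1-t^2)^{-(D-3)/2}H_{\ell,\nu}(t)$, where
$$H_{\ell,\nu}(t)=\int(t+iy)^\ell(1-t^2-y^2)_+^\nu\,dy.$$
Since $\partial_t(t+iy)^\ell=-i\,\partial_y(t+iy)^\ell$, integration by parts gives $H'_{\ell,\nu}=-2\nu H_{\ell+1,\nu-1}$. Hence, for $j\le k$,
$$|H^{(j)}_{\ell,\nu}|\le2D^j\mu\le2\,j!\,e^D\mu,\qquad\text{where }\mu=\max_{0\le s\le1}s^{\ell/2}(1-s)^{\nu-k}.$$
By Cauchy's estimate, the $j$th derivative of $(1-t^2)^{-(D-3)/2}$ is at most $j!\,4^j2^D$ in absolute value. Leibniz's rule then gives $|G_\ell^{(k)}|\le k!\,4^k8^D\mu$.

This suffices if $k\ge D/4$. If $k<D/4$, then $\nu-k\ge D/8$, so $\mu\le(D/\ell)^{D/8}$ for $\ell\ge1$. Thus it also suffices if $\ell\ge8^8D$.

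Finally, let $\ell<8^8D$ and $r=8^{-8}/27$. For complex $z$ with $|z-t|\le r$,
$$\big|z+i\sqrt{1-z^2}\,Z\big|\le\sqrt{t^2+(1-t^2)Z^2}+3r.$$
This is at most 1 when $|Z|\le1/2$, and it never exceeds $1+3r$. Since $\Pr(|Z|>1/2)\le2e^{-D/9}$, we get $|G_\ell(z)|\le3$. Cauchy's estimate finishes the proof. $\square$

A *kernel* is a function $A(q,x)=u(q)^Tv(x)$, where $u$ and $v$ are bounded measurable maps into a finite-dimensional space. Let $\gamma(A)$ be the infimum of $\sup\|u\|_2\sup\|v\|_2$ over such representations. This norm is submultiplicative under pointwise products. One-hot encoding shows that $\gamma(M)\le K$ over any alphabet.

As an operator on $L^2(\mathbb S)$, a kernel has trace norm
$$\|A\|_{\rm tr}\le\min\big\{\gamma(A),\ \sqrt{\mathrm{rank}\,A}\,\sup|A|\big\}.\tag{4}$$
Its *profile* is $F_A(t)=\mathbb E_q\,u(q)^T(T_tv)(q)$, the mean of $A$ over pairs at level $t$. We have $F_A=\sum_\ell a_\ell G_\ell$, where $a_\ell$ is the trace of $A$ on the harmonics of degree $\ell$. Since $\sum_\ell|a_\ell|\le\|A\|_{\rm tr}$, in the range of Lemma 4 we obtain
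$$|F_A^{(k)}(t)|\le k!\,C_1^k\|A\|_{\rm tr}.\tag{5}$$

### 4.2 Larger hash values do not help

We combine (5) with a polynomial that vanishes on a few match counts, in the manner of Frankl and Wilson [5].

**Theorem 2.** *Let $D\ge16$, and let $\varepsilon$ be below an absolute constant. Every $\varepsilon$-ranking code, over any alphabet, has length $\Omega(D/\varepsilon)$.*

*The same bound holds with $\varepsilon=(1-c)S_0$, where $1/2\le c<1$ and $0<S_0\le1/4$, if the code is only required to rank $x$ above $y$ when $q^Tx\ge S_0$ and $q^Ty<c\,q^Tx$.*

**Proof:** For $i=0,\dots,4$, put $t_i=2i\varepsilon$ in the first case and $t_i=S_0c^{-2i}$ in the second. Then $\delta=t_4-t_0=O(\varepsilon)$, so we may assume $\delta\le(2C_1)^{-2}$. For every query, the scores strictly increase from level $t_0$ to the window $[t_1,t_2]$, then to level $t_3$, and then to level $t_4$.

Let $m_q(t)$ be the mean of $M(q,x)$ over unit items at level $t$. By (5) with $k=1$, the set $\Omega$ of queries with $m_q(t_3)-m_q(t_0)\le2C_1K\delta$ has measure at least $1/2$. Put $j=\lceil2C_1K\delta\rceil\le K$ and $b(q)=\lceil m_q(t_3)\rceil-1$.

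For $q\in\Omega$, the scores in the window lie in $\{b(q)-j+1,\dots,b(q)\}$, and the scores at level $t_4$ exceed $b(q)$. So the kernel
$$A(q,x)=\frac{\mathbf 1_\Omega(q)}{j!}\prod_{i=0}^{j-1}\big(M(q,x)-b(q)+i\big)$$
satisfies $F_A=0$ on $[t_1,t_2]$ and $F_A(t_4)\ge1/2$. Also $\gamma(A)\le(2K)^j/j!\le\delta^{-j}$.

Apply Taylor's theorem of order $k=\lfloor D/4\rfloor$ at the midpoint of the window. By (5),
$$\tfrac12\le\delta^{-j}(C_1\delta)^k\le\tfrac12\,\delta^{k/2-j}.$$
Hence $j\ge k/2$, and $2C_1K\delta>j-1\ge k/4$. $\square$

## 5 Optimality of Digit-ALSH

The sharp bound needs two more facts about a short binary code. Its score is close to a quadratic function of $q^Tx$, and the slope of this function at zero is at least about $2D/\varepsilon$.

From now on $\varepsilon$ is small, $L=\lceil3\log_2(1/\varepsilon)\rceil\le D/2-3$, and $\rho=1/(8C_1)$.

### 5.1 Short codes have polynomial scores

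In this subsection, $M=u^Tv$ is any kernel that satisfies (2) and has $\sup\|u\|_2\sup\|v\|_2\le\Gamma$. The items may range over either $\mathbb S$ or $B$.

**Lemma 5.** *Let $4\varepsilon\le\kappa<1$. For all queries outside a set of measure at most $\kappa/2$, there is a polynomial $\varphi_q(t)=\sum_{i<L}\alpha_i(q)t^i$ such that*
$$|\alpha_i(q)|\le\frac{4\Gamma}\kappa(2C_1)^i\quad(i\ge1),\qquad|M(q,x)-\varphi_q(q^Tx)|=O\Big(\frac{\varepsilon\Gamma}\kappa\Big)\quad\text{whenever }|q^Tx|\le\rho.$$

We call such queries *$\kappa$-regular*. For them, $|\varphi_q'|=O(\Gamma/\kappa)$ on the complex disc of radius $2\rho$.

**Proof:** Let $T^{[i]}$ multiply harmonics of degree $\ell$ by $G^{(i)}_\ell(0)/i!$. Put $\alpha_i(q)=u(q)^T(T^{[i]}v)(q)$ and $m_q(t)=u(q)^T(T_tv)(q)$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\mathbb E|\alpha_i(q)|\le\Gamma C_1^i,\qquad\mathbb E|m_q(t)-\varphi_q(t)|\le\Gamma(C_1|t|)^L\le\Gamma\varepsilon^3\quad(|t|\le2\rho).$$
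By Markov's inequality, the coefficient bounds fail with probability at most $\kappa/4$. Except with probability $\varepsilon\le\kappa/4$, we also have $|m_q-\varphi_q|\le\varepsilon\Gamma$ at every point of $\varepsilon\mathbb Z\cap[-2\rho,2\rho]$.

Given $x$, choose grid points $t_-<q^Tx<t_+$ whose distances from $q^Tx$ lie in $(\varepsilon,2\varepsilon]$. By (2), $m_q(t_-)<M(q,x)<m_q(t_+)$. The bound on $\varphi_q'$ completes the proof. $\square$

For an orthonormal pair $(q,e)$, define
$$g_{q,e}(s)=M\big(q,\ sq+\sqrt{1-s^2}\,e\big),\qquad-1\le s\le1.$$

**Lemma 6.** *Let $\varepsilon^{1/4}\le\kappa<1$, let $k\ge1$, and suppose $D\varepsilon^{2/k}\ge C_2\log(1/\varepsilon)$ for a large absolute constant $C_2$. Then at least one of the following holds.*

*(i) With probability at least $1-\kappa$ over $(q,e)$, the function $g_{q,e}$ is uniformly within $\kappa\Gamma$ of a polynomial of degree less than $k$.*

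*(ii) $\mathrm{rank}\,M=\Omega\big(\kappa^4D\,\varepsilon^{2/k-2}/\log(1/\varepsilon)\big)$.*

**Proof:** Suppose (i) fails. Call a pair *bad* if $q$ is $\kappa$-regular and $g_{q,e}$ has no such approximation. A random pair is bad with probability at least $\kappa/2$.

Put $\beta=\rho\varepsilon^{1/k}$. A random choice gives $\lfloor\exp(\beta^2D/5)\rfloor$ unit vectors in a hyperplane, with pairwise inner products at most $\beta$ in absolute value. Rotate these vectors and the unit normal of the hyperplane at random. For some rotation we obtain $n$ bad pairs $(q_i,e)$, where $\log n=\Omega(D\varepsilon^{2/k})$ and $n\ge\varepsilon^{-2}$.

By duality, for each $i$ there is a finitely supported signed measure $\mu_i$ on $[-1,1]$, of total variation 1, that annihilates polynomials of degree less than $k$ and satisfies $\int g_{q_i,e}\,d\mu_i>\kappa\Gamma$. Set
$$Z_{ij}=\int M\big(q_i,\ sq_j+\sqrt{1-s^2}\,e\big)\,d\mu_j(s).$$
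Then $\mathrm{rank}\,Z\le\mathrm{rank}\,M$ and $Z_{ii}>\kappa\Gamma$.

For $i\ne j$, the item in the integral has level $s\,q_i^Tq_j\in[-\beta,\beta]$. Replace the score by $\varphi_{q_i}$ using Lemma 5. The terms of degree less than $k$ integrate to zero, so
$$|Z_{ij}|\le O\Big(\frac{\varepsilon\Gamma}\kappa\Big)+\frac{4\Gamma}\kappa\sum_{l\ge k}(2C_1\beta)^l=O\Big(\frac{\varepsilon\Gamma}\kappa\Big).$$
Divide each row by its diagonal entry and apply Fact 4 with $\tau=\Theta(\varepsilon/\kappa^2)$. $\square$

Lemma 6 explains why the collision curve of Sign-ALSH has to be given up. Suppose $D\ge1/\varepsilon$, and the fraction of matches of a binary $\varepsilon$-ranking code converges uniformly to a fixed curve that is not a polynomial. Then (i) fails for every fixed $k$ with a suitable constant $\kappa$, and the code needs $D\varepsilon^{-2+o(1)}$ bits.

### 5.2 Thin windows contain many scores

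Now let $M$ be the score of a binary $\varepsilon$-ranking code, so that we can take $\Gamma=K$. Assume $K\le8D/\varepsilon$ and $D\ge1/\varepsilon$.

**Lemma 7.** *Fix $\eta,\kappa\in(0,1/2]$ and $J\ge1$. Put $j=\lfloor(1-\eta)D\rfloor$, and let $I=[t_0,t_0+\eta\varepsilon]$ with $0\le t_0\le2J\varepsilon$. Let $\Omega$ be the set of $\kappa$-regular queries for which*
$$\{M(q,x):\|x\|_2=\rho,\ q^Tx\in I\}$$
*has diameter less than $2j$. Then the measure $|\Omega|$ tends to zero as $\varepsilon\to0$.*

**Proof:** All items in this proof have norm $\rho$. The letter $C$ denotes constants that depend only on $\eta,\kappa,J$. Put $t_*=t_0+2\varepsilon$.

*A kernel that vanishes on the window.* Split the items into two classes by the parity of the number of entries $-1$ in $P(x)$. For a fixed query, the parity of $M(q,x)$ is constant on each class. There are a class $Y$ and a set $\Omega'\subset\Omega$, with $|\Omega'|\ge|\Omega|/2$, such that for each $q\in\Omega'$ at least half of the items at level $t_*$ lie in $Y$.

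Let $b(q)$ be the largest integer that has the parity of the scores on $Y$ and does not exceed the largest score in the window. Define
$$p_q(y)=\frac1{j!}\prod_{i=0}^{j-1}\big(y-b(q)+2i\big).$$
Let $F(t)$ be the mean of $\mathbf 1_{\Omega'}(q)\mathbf 1_Y(x)\,p_q(M(q,x))$ over pairs at level $t$. By the definition of $\Omega$, we have $F=0$ on $I$. By (2), all scores at level $t_*$ exceed $b(q)$, so $F(t_*)\ge|\Omega|/4$.

*Separating the smooth part.* For regular $q$, the residual $R(q,x)=M(q,x)-\varphi_q(q^Tx)$ satisfies $|R|\le CD$ for **all** items of norm $\rho$. For complex $s$, write
$$\mathbf 1_{\Omega'}(q)\mathbf 1_Y(x)\,p_q\big(R(q,x)+\varphi_q(s)\big)=\sum_{i\ge0}(s/\varepsilon)^iA_i(q,x).$$
We have $|b(q)-\varphi_q(0)|\le CD$. So for $|s|\le\rho$, the left side has absolute value at most $C^D(1+|s|/\varepsilon)^j$. Cauchy's estimates on the circles $|s|=\varepsilon$ and $|s|=\rho$ give
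$$|A_i|\le C^D\min\{1,(\varepsilon/\rho)^{i-j}\}.\tag{6}$$
Let $F_i(t)$ be the mean of $A_i$ at level $t$. Setting $s=q^Tx$ shows that $F(t)=\sum_i(t/\varepsilon)^iF_i(t)$. By (6), the terms with $i>2D$ contribute at most $(C\varepsilon)^D$ on $[0,t_*]$.

*Using the rank.* Apart from the indicators, each $A_i$ is a polynomial of degree at most $j$ in $R$, with coefficients that depend on $q$. As a function of $x\in Y$, it is therefore a linear combination of products of two monomials. One has degree at most $j$ in $P(x)$, and the other has degree at most $jL$ in $x$. Thus
$$\mathrm{rank}\,A_i\le\binom{K+j}j\binom{D+jL}D\le(CL)^D\varepsilon^{-j}.$$
By (4) and (6), $\|A_i\|_{\rm tr}\le(CL)^D\varepsilon^{-j/2}$.

Rescale the items to the unit sphere and apply (5) with $k=\lfloor D/2\rfloor-3$. On $[0,t_*]$, each $F_i$ is within $(CL)^D\varepsilon^{k-j/2}$ of its Taylor polynomial of degree less than $k$. Hence, on this interval, $F$ is within
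$$\zeta=(CL)^D\varepsilon^{\eta D/2-4}$$
of a polynomial of degree at most $3D$.

That polynomial is bounded by $\zeta$ on $I$. By the extremal property of Chebyshev polynomials, it is bounded by $C^D\zeta$ at $t_*$. Therefore $|\Omega|\le(CL\varepsilon^{\eta/2})^D\varepsilon^{-4}$, which tends to zero. $\square$

### 5.3 The main theorem

**Theorem 3.** *As $\varepsilon\to0$, uniformly over $D\ge1/\varepsilon$,*
$$K^*(D,\varepsilon)=\big(4K_G+o(1)\big)\,D/\varepsilon.$$

**Proof:** The upper bound is Theorem 1. For the lower bound we may assume $K\le8D/\varepsilon$, since $K_G<2$. Fix $\eta\in(0,1/4)$. By Fact 1, there are a matrix $(c_{il})$ with $n$ rows and unit vectors $q_i,x_l$ such that
$$\max_{s_i,t_l\in[-1,1]}\sum_{i,l} c_{il}s_it_l=1,\qquad\sum_{i,l} c_{il}\,q_i^Tx_l\ge K_G-\eta.$$
This configuration depends only on $\eta$, so it fits in $\mathbb R^D$ when $\varepsilon$ is small. Apply Lemma 5 with $\kappa=1/(2n)$.

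*Step 1: the slope is large.* Put $t_i=i(1+2\eta)\varepsilon$, and apply Lemma 7 to the $J$ windows $[t_i,t_i+\eta\varepsilon]$, $1\le i\le J$. For all regular queries outside a set of measure $o(1)$, the scores in each window have diameter at least $2j$.

By (2), the ranges of scores in these windows are disjoint and increasing, and they lie between the scores at levels $0$ and $t_{J+1}$. Lemma 5 now gives
$$2jJ\le\alpha_1(q)\,(J+1)(1+2\eta)\varepsilon+O(D/\kappa)+o(D),$$
where the constant in $O(\cdot)$ is absolute. Taking $J$ large in terms of $\eta$ and $\kappa$, we obtain
$$\alpha_1(q)\ge\lambda:=(2-O(\eta))D/\varepsilon.$$

*Step 2: the odd part is linear.* Apply Lemma 6 with $k=3$ and with $\varepsilon^{1/20}$ in place of $\kappa$. Alternative (ii) would give rank $\Omega(D\varepsilon^{-17/15}/\log(1/\varepsilon))$. This is impossible, because $\mathrm{rank}\,M\le K+1$.

So for all queries outside a set of measure $o(1)$, some $g_{q,e}$ is within $\varepsilon^{1/20}K$ of a polynomial $\pi_q$ of degree at most 2. This polynomial is bounded by $2K$ on $[-1,1]$, so it is $O(K)$-Lipschitz there. By (2), any item of level $t$ with $|t|\le1-2\varepsilon$ has a score between $g_{q,e}(t-2\varepsilon)$ and $g_{q,e}(t+2\varepsilon)$. For such items,
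$$M(q,x)-M(q,-x)=2\pi_q'(0)\,q^Tx+O(\varepsilon^{1/20}K).$$
If $q$ is also regular, compare this with Lemma 5 at level $\varepsilon^{1/60}$. It follows that $\pi_q'(0)=\alpha_1(q)+o(K)$. Hence, for all $x$ with $\|x\|_2\le1-2\varepsilon$,
$$Q(q)^T\,\frac{P(x)-P(-x)}2=2\alpha_1(q)\,q^Tx+o(K).\tag{7}$$

*Step 3: Grothendieck's constant.* The excluded queries have measure at most $1/(4n)+o(1)$. We can therefore rotate the configuration so that Steps 1 and 2 apply to every $q_i$. Put $y_l=(1-2\varepsilon)x_l$. The vectors
$$u_i=\frac\lambda{\alpha_1(q_i)}Q(q_i),\qquad v_l=\frac{P(y_l)-P(-y_l)}2$$
lie in $[-1,1]^K$. Summing over their $K$ coordinates and using (7),
$$K\ge\sum_{i,l} c_{il}\,u_i^Tv_l\ge2\lambda(1-2\varepsilon)(K_G-\eta)-o(K).$$
Thus $K\ge(4K_G-O(\eta))D/\varepsilon$ for small $\varepsilon$, and $\eta$ was arbitrary. $\square$

A code that estimates inner products within $\pm\varepsilon$ by an increasing function of $M$ is $2\varepsilon$-ranking. So in the same regime, Theorems 1 and 3 also give the optimal length for estimation, namely $(2K_G+o(1))D/\varepsilon$.

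## 6 Asymmetry Is Necessary

In [15, 16], asymmetry serves to compensate for unequal norms. The next theorem shows that it matters even when all norms are equal.

**Theorem 4.** *Let $\varepsilon$ be below an absolute constant, and let $D\ge C\log(1/\varepsilon)$ for a large absolute constant $C$. If the symmetric code $Q=P=f:\mathbb S\to\{\pm1\}^K$ satisfies (2) for unit vectors, then*
$$K=\Omega\Big(\frac D{\varepsilon^2\log^9(1/\varepsilon)}\Big).$$

**Proof:** Let $d_f(x,y)$ be the Hamming distance between $f(x)$ and $f(y)$, and let $\Delta>0$ be its maximum. The kernel $-d_f$ satisfies (2) and has rank at most $K+1$.

Let $z(x)\in\{0,1\}^K$ mark the positions where $f(x)$ differs from one fixed codeword of $f$. Then $\|z(x)\|_1\le\Delta$, and
$$d_f(q,x)=\|z(q)\|_1+\|z(x)\|_1-2z(q)^Tz(x).$$
So Section 5.1 applies to $-d_f$ with $\Gamma=4\Delta$.

Let $H(\theta)$ be the mean of $d_f$ over pairs at angle $\theta$, and put $\theta_0=\cos^{-1}(-2\varepsilon)\le2$. For orthogonal $x,y$, the queries with $q^Tx\ge0$ and $q^Ty\ge0$ have measure $1/4$. One of them has mean distance at most $4H(\theta_0)$ to its items at level $-2\varepsilon$. By (2) and the triangle inequality, $d_f(x,y)\le8H(\theta_0)$.

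Any two unit vectors have a common orthogonal unit vector, so $\Delta\le16H(\theta_0)$. Dividing an arc into $J$ equal parts now gives
$$H(\theta_0/J)\ge\Delta/(16J).\tag{8}$$

Take $J=256L^2$, and apply Lemma 6 with $k=L$ and $\kappa=1/(300J)$. Suppose alternative (i) holds. Each approximating polynomial is bounded by $2\Delta$, so it is $2\Delta L^2$-Lipschitz by Markov's inequality for polynomials. Since $g_{q,e}(1)=0$ and $1-\cos(\theta_0/J)\le2/J^2$,
$$H(\theta_0/J)\le\kappa\Delta+8\kappa\Delta+\frac{4\Delta L^2}{J^2}<\frac\Delta{16J}.$$
This contradicts (8), so (ii) holds. The theorem follows because $\varepsilon^{2/L}\ge1/2$ and $\kappa=\Theta(L^{-2})$. $\square$

Sign random projections are therefore optimal among symmetric binary codes in these dimensions, up to logarithmic factors.

## 7 Conclusion

Shrivastava and Li [16] improved ranking by matches through a better choice of asymmetric transformation and hash function. We have found the limit of all such improvements for worst-case ranking in high dimension: $(4K_G+o(1))D/\varepsilon$ bits are necessary and sufficient. Larger alphabets can change only the constant, while symmetry costs an extra factor of nearly $1/\varepsilon$.

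Our results concern code length rather than the query exponent of hash tables, and the construction is asymptotic and has not been tested experimentally. Two questions remain open. For $D<1/\varepsilon$, Theorems 1 and 2 determine the order of $K^*$ but not its constant. We also do not determine the optimal length of a randomized code that only has to succeed on one query and a given number of items, which can be smaller than $K^*$.

## References

[1] A. Alaghi and J. P. Hayes. Fast and accurate computation using stochastic circuits. *DATE*, 2014.

[2] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18, 2009.

[3] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[4] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

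[5] P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica* 1, 1981.

[6] S. Heilman, C. Jones and G. Malavolta. Primal/dual method for the Grothendieck constant. arXiv:2610.10477.

[7] T. Huynh and R. Saab. Fast binary embeddings, and quantized compressed sensing with structured matrices. arXiv:1801.08639.

[8] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.

[9] V. D. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.

[10] B. Neyshabur, Y. Makarychev and N. Srebro. Clustering, Hamming embedding, generalized LSH and the max norm. arXiv:1405.3167.

[11] B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. *ICML*, 2015.

[12] B. Neyshabur, P. Yadollahpour, Y. Makarychev, R. Salakhutdinov and N. Srebro. The power of asymmetry in binary hashing. *NIPS*, 2013.

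[13] S. Oymak and B. Recht. Near-optimal bounds for binary embeddings of arbitrary sets. arXiv:1512.04433.

[14] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 2012.

[15] A. Shrivastava and P. Li. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). *NIPS*, 2014.

[16] A. Shrivastava and P. Li. Improved asymmetric locality sensitive hashing (ALSH) for maximum inner product search (MIPS). arXiv:1410.5410.

[17] X. Yi, C. Caramanis and E. Price. Binary embedding: fundamental limits and fast algorithm. arXiv:1502.05746.
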